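# Universality of Residual Generators of Measures: Arbitrary Weights and Sharp Coverage Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural optimal transport solver trained on synthetic data relies on its generator to reach all pairs of measures. Geuter, Kornhardt, Tomasson and Laschos proved that the generator $\mathrm{ReLU}(N(z)+\lambda z)$ has positive density on the orthant if the network $N$ has Lipschitz constant $L<\lambda$ and the latent and output dimensions agree. Neither assumption is imposed on the generator they train. We remove both. In equal dimensions, we extend their density bound to every $L$ under a one-sided growth condition, and we replace the dimension in its Jacobian factor by the width $w$ of the narrowest layer. For networks with outputs in $[0,1]$, we find the best possible lower bound exactly, on every face of the orthant. For a latent grid of $n$ points per measure and any output resolution, we determine the worst-case probability of landing within Wasserstein distance $r$ of a given pair of measures. Our upper and lower bounds on its logarithm match up to a constant factor, simultaneously in $n$, $w$, $L$ and $r$. This probability stays bounded away from zero as $L\to\infty$, so no choice of weights can destroy coverage.

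## 1 Introduction

Many applications of optimal transport (OT) solve a large number of problems with the same cost, which makes it attractive to train a network that predicts the solution. Universal Neural Optimal Transport (UNOT) (Geuter et al., 2025) does this without a dataset. A second network, the *generator*, produces pairs of measures and is trained to make the predictor fail. Such training could drive the generator away from parts of the space of measures, and the training loss would then say nothing about those parts.

The main theorem of Geuter et al. (2025, Theorem 3) addresses this concern. Let

$$F(z)=N(z)+\lambda z,\qquad G(z)=\mathrm{ReLU}(F(z)),\qquad z\sim\mathcal N(0,I_d),\tag{1}$$

where $N:\mathbb R^d\to\mathbb R^d$ is $L$-Lipschitz and $L<\lambda\le1$. The theorem states that $F$ is invertible and that the law of $G(z)$ has density at least

$$(L+\lambda)^{-d}\,\varphi_d(F^{-1}(x))\tag{2}$$

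on the orthant, where $\varphi_d$ is the standard Gaussian density.

As its authors explain in their Appendix C, the theorem does not cover the generator they use. Constraining $L$ harms training, so $L$ is left free. Moreover, the latent vector consists of two $10\times10$ arrays, while the output consists of two $64\times64$ arrays. The range of such a generator is a null set, so no density bound can hold for it. What one can ask is how likely it is to come close to a prescribed pair of measures. We answer this question.

**This paper makes the following contributions:**

- We extend (2) to arbitrarily large $L$ and to deep residual networks, with a better constant for narrow networks (Theorem 1, Corollary 2).
- For networks with outputs in $[0,1]$, such as the sigmoid network of UNOT, we compute the largest measure that lies below every generated law (Theorem 3).
- For low-dimensional latent variables, we determine the order of the worst-case coverage exponent in every Wasserstein distance $W_p$, $1\le p<\infty$, and every spatial dimension (Theorem 4). This is our main result.
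- We deduce that the architecture can come within a logarithmic factor of the best exponent of any random measure, and we quantify how the training loss controls the worst-case error (Section 4).

## 2 Background

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $t_+=\max(t,0)$ and $a\wedge b=\min(a,b)$. The standard normal density and distribution function are $\varphi$ and $\Phi$. A law *has density at least $\psi$* if it gives every Borel set $B$ mass at least $\int_B\psi$. The probability measures on $\mathcal X=[0,1]^s$ form the space $\mathcal P(\mathcal X)$, with distance
$$W_p(\mu,\nu)=\min_\pi\Big(\int|x-x'|^p\,d\pi\Big)^{1/p},$$
where $\pi$ ranges over the couplings of $\mu$ and $\nu$.

### 2.1 Residual Branches

We call $N$ the *branch* of the generator. It has *bottleneck* $w\ge1$ if $N=\Psi\circ H$ for locally Lipschitz maps $\Psi,H$, where $H$ takes values in $\mathbb R^w$. Every Lipschitz map on $\mathbb R^d$ has bottleneck $d$, so this is a parameter and not a restriction. With its normalization statistics frozen, the branch of UNOT is Lipschitz, has bottleneck $164$, and has outputs in $[0,1]$.

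### 2.2 Generators of Measures

Fix $s\in\mathbb N$, $p\in[1,\infty)$, $\lambda>0$ and $\kappa\ge1$. Throughout, $c$ and $C$ denote positive constants that depend only on these four numbers, and $\asymp$ means equality up to such constants.

Let $n=n_0^s$. The *nodes* $x_1,\dots,x_n$ are the centres of the regular partition of $\mathcal X$ into $n$ cubes. Let $\xi_1,\dots,\xi_m\in\mathcal X$ be output points. An *interpolation matrix* is a matrix $\mathrm I\in\mathbb R_{\ge0}^{m\times n}$ with

$$\sum_i\mathrm I_{ji}=1,\qquad \mathrm I_{ji}=0\ \text{ if }|\xi_j-x_i|_\infty>\frac\kappa{n_0},\qquad b_i:=\frac nm\sum_j\mathrm I_{ji}\in[\kappa^{-1},\kappa].\tag{3}$$

The identity is an example. So are nearest-neighbour and multilinear upsampling to any finer regular grid, with $\kappa$ depending only on $s$.

Given a branch $N:\mathbb R^{2n}\to[0,1]^{2m}$, the generator computes

$$y=\mathrm{ReLU}\big(N(z)+\lambda(\mathrm I\oplus\mathrm I)z\big),\qquad z\sim\mathcal N(0,I_{2n}).\tag{4}$$

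It then normalizes the two halves of $y$ to probability measures $\hat\mu,\hat\nu$ on the output points. A draw *hits* $(\mu,\nu)$ at radius $r$ if both halves are nonzero, $W_p(\hat\mu,\mu)\le r$ and $W_p(\hat\nu,\nu)\le r$.

Let $\mathcal G(n,w,L)$ be the class of generators (4), with any output points and interpolation matrix, whose branch has bottleneck $w$ and Lipschitz constant at most $L\sqrt{m/n}$. This scaling measures vectors by their root mean square. When $m\ge n$, every $L$-Lipschitz branch satisfies the bound.

## 3 Universality for Arbitrary Weights

Sections 3.1 and 3.2 treat the square generator (1), and Section 3.3 treats the generator (4). All proofs are in Appendix B.

### 3.1 Density Bounds without Invertibility

For large $L$ the map $F$ need not be injective, but a lower bound on the density requires only one preimage.

**Theorem 1.** *Let $\lambda>0$, and let $N:\mathbb R^d\to\mathbb R^d$ be $L$-Lipschitz with bottleneck $w$, for any $L\ge0$. Suppose that for some $\alpha<\lambda$ and $\beta\ge0$,*

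$$\langle N(z),z\rangle\ge-\alpha|z|^2-\beta|z|\qquad\text{for all }z.\tag{5}$$

*Then $F$ is surjective. With $\Lambda=\lambda^d(1+L/\lambda)^{d\wedge w}$, the law of $F(z)$ has density at least*

$$\frac1\Lambda\sum_{z\in F^{-1}(x)}\varphi_d(z)\ \ge\ \frac{1}{\Lambda(2\pi)^{d/2}}\exp\Big(-\frac{(|x|+\beta)^2}{2(\lambda-\alpha)^2}\Big).$$

*The same bound holds for the law of $G(z)$ on $\mathbb R^d_{\ge0}$.*

If $L<\lambda$, then (5) holds with $\alpha=L$ and $\beta=|N(0)|$. Since $\Lambda\le(L+\lambda)^d$, the theorem contains (2). Condition (5) also holds for every bounded branch. The example $N(z)=-\lambda z$ shows that $\alpha=\lambda$ cannot be allowed.

**Corollary 2.** *Let $F=F_R\circ\dots\circ F_1$, where each $F_t$ is as in Theorem 1, with constant $\Lambda_t$. Then the law of $F(z)$ has density at least*
$$(\Lambda_1\cdots\Lambda_R)^{-1}\sum_{z\in F^{-1}(x)}\varphi_d(z)>0.$$
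*After a final ReLU, the bound still holds on the orthant.*

### 3.2 The Optimal Lower Bound

Images with empty pixels lie on the boundary of the orthant, which a $d$-dimensional density does not see. For $J\subseteq\{1,\dots,d\}$, let $\Omega_J$ be the set of vectors that are positive on $J$ and zero elsewhere. Equip it with $|J|$-dimensional Lebesgue measure, or with a unit point mass if $J=\emptyset$. Let $\mathfrak m$ be the measure on the orthant whose density on $\Omega_J$ is

$$q_J(x)=\Big(1+\frac L\lambda\Big)^{-(|J|\wedge w)}\,\Phi\Big(-\frac1\lambda\Big)^{d-|J|}\prod_{i\in J}\frac1\lambda\,\varphi\Big(\frac{\max(x_i,1-x_i)}\lambda\Big).$$

**Theorem 3.** *For every $L$-Lipschitz $N:\mathbb R^d\to[0,1]^d$ with bottleneck $w$, the law of $G(z)$ is at least $\mathfrak m$. Every measure that lies below all these laws is at most $\mathfrak m$.*

Thus no factor in $q_J$ can be improved, on any face.

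### 3.3 Sharp Coverage of Wasserstein Space

The optimal densities $q_J$, $J\neq\emptyset$, tend to zero as $L\to\infty$. The mass of Wasserstein balls behaves differently. Define

$$P(n,w,L,r)=\inf_{G\in\mathcal G(n,w,L)}\ \inf_{\mu,\nu\in\mathcal P(\mathcal X)}\mathbb P\big(G\text{ hits }(\mu,\nu)\text{ at radius }r\big).$$

The targets are arbitrary. They may be continuous, singular, or discrete at any resolution. Put

$$k=r^{-s},\qquad a=1+\frac{k^2}n,\qquad \ell=\log(1+L),$$

and

$$\mathcal E=n+k\log k+\min\Big\{(k\wedge w)\,\ell,\ \ k\,a^{\frac s{s+2p}}\,\ell^{\frac{2p}{s+2p}},\ \ k\,a\,r^{-2p}\Big\}.\tag{6}$$

**Theorem 4.** *There are constants $c_0,C_0,c,C>0$, depending only on $s,p,\lambda,\kappa$, such that for all $w\ge1$, $L\ge0$ and $C_0n^{-1/s}\le r\le c_0$,*

$$e^{-C\mathcal E}\ \le\ P(n,w,L,r)\ \le\ e^{-c\mathcal E}.$$

*Moreover, in the same range of $r$, every generator (4) with a merely measurable branch $N:\mathbb R^{2n}\to[0,1]^{2m}$ hits every pair with probability at least $\exp(-C(n+kar^{-2p}))$.*

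The restriction $r\ge C_0n^{-1/s}$ is necessary up to the constant. The uniform measure has distance at least $cn^{-1/s}$ from every measure on $n$ points, so $P=0$ below that scale.

The output resolution $m$ does not appear in (6). As an example, for $W_2$ on the square and $r\asymp n^{-1/2}$,
$$\mathcal E\asymp n\log n+\min\{(n\wedge w)\ell,\ n^{4/3}\ell^{2/3},\ n^4\}.$$

The minimum in (6) comes from the normalization, which leaves the height $h$ of the unnormalized image free. Producing height $h\ge1$ has Gaussian cost $akh^2$ in the exponent. At that height, a bounded branch changes only a fraction $1/h$ of the mass, and this change is harmless on spatial scales below $rh^{1/p}$. Only about $kh^{-s/p}$ coarse masses must then be corrected by a fixed-point argument, each at cost $\ell$. The three terms correspond to small $h$, to the balance $akh^2=k\ell h^{-s/p}$, and to $h=r^{-p}$, where no correction is needed. For the converse, we construct a branch that amplifies every imbalance at scale $rh^{1/p}$, so that a hit must pay one of the two costs.

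## 4 Consequences for Training

**Choice of the latent dimension.** Optimizing (6) over $n$ gives the following rates.

**Corollary 5.** *Let $r$ be small, and let $n$ range over the values allowed in Theorem 4.*

1. *If $n\asymp r^{-s}$ and $\ell\le C\log(1/r)$, then $-\log P\asymp r^{-s}\log(1/r)$. On the other hand, every random element of $\mathcal P(\mathcal X)$ gives probability at most $\exp(-cr^{-s})$ to some $W_p$-ball of radius $r$.*
2. *With no constraint on the weights,*
$$\inf_n\ \sup_L\ \big(-\log P(n,w,L,r)\big)\asymp r^{-\max\{s+2p,\ 3s/2+p\}}.$$

**From average to worst-case error.** Let $\mathrm{err}\ge0$ be a function on a set of pairs of measures that contains all outputs of the generator, for instance the error of a predicted dual potential. Give pairs the maximum of the two $W_p$ distances, and count the error as zero on draws with a vanishing half.

**Corollary 6.** *In the range of Theorem 4, if $\mathrm{err}$ is $D$-Lipschitz, then every generator in $\mathcal G(n,w,L)$ satisfies*
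$$\sup\mathrm{err}\le Dr+e^{C\mathcal E}\big(\mathbb E\,\mathrm{err}(\hat\mu,\hat\nu)^2\big)^{1/2}.$$
*Conversely, if $2r\le c_0$, there are a generator in this class and a $1$-Lipschitz $\mathrm{err}$ with $\sup\mathrm{err}=2r$ and $\mathbb E\,\mathrm{err}(\hat\mu,\hat\nu)^2\le4r^2e^{-c\mathcal E}$.*

**The positive floor.** The UNOT implementation adds $\delta>0$ to each normalized weight and normalizes again. This moves each measure by at most $\sqrt s\,(m\delta)^{1/p}$ in $W_p$. Our coverage guarantees therefore apply to its full-resolution output, with the radius enlarged by this amount.

## 5 Related Work

**Residual generators.** The closest results are Theorem 3 and Corollary 4 of Geuter et al. (2025), which rest on the invertibility criterion of Behrmann et al. (2019). We know of no earlier coverage bound for the generator (4).

**Surjectivity and change of variables.** Jiang and Haghtalab (2025) use Brouwer's theorem and degree theory to show that several standard network blocks are surjective. Myrisiotis (2026) shows that deciding surjectivity of general residual ReLU networks is hard already at branch rank two. Degree theory and change of variables for non-invertible Gaussian shifts are treated by Üstünel and Zakai (2000). Low-rank Jacobians underlie the Sylvester flows of van den Berg et al. (2018). Theorem 1 combines these known ideas, and we claim no novelty for its surjectivity statement. The main new content is in Theorems 3 and 4.

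**Mass of Wasserstein balls.** Nguyen (2013, Lemma 5) bounds the mass that a Dirichlet process gives to Wasserstein balls. For a uniform base measure, his bound has the form $\exp(-Cr^{-s}\log(1/r))$. That argument uses the explicit law of the masses of a partition, which is unavailable when an arbitrary network acts on the noise. Matching mass inside the cells of nested partitions, as we do below, is a standard way to bound $W_p$; see Weed and Bach (2019).

## 6 Discussion

The skip connection and the bounded output layer make the UNOT architecture approximately universal for all weights. The latent dimension limits the attainable accuracy. A Lipschitz constraint can improve the probability of reaching that accuracy, and (6) says by how much.

Theorem 4 is a statement about rates. We have not computed its constants, and it gives no numerical guarantee for a $10\times10$ latent grid. Its sharpness refers to the worst generator in the class, and the extremal examples use identity interpolation. We do not analyze the random downsampling that UNOT applies afterwards, or the training dynamics.

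---

Appendix A collects the classical tools, and Appendix B proves the results.

## Appendix A. Background

**Existence of zeros.** We use two standard forms of Brouwer's theorem for a continuous map $f:\mathbb R^K\to\mathbb R^K$.

- If $\langle f(z),z\rangle\ge0$ on a sphere centred at the origin, then $f$ has a zero in the closed ball.
- (Poincaré–Miranda; Kulpa, 1997.) If, for each $j$, $f_j\le0$ on the lower $j$-th face of a box and $f_j\ge0$ on the upper one, then $f$ has a zero in the box.

**Area formula.** For Lipschitz $f:\mathbb R^K\to\mathbb R^K$ and Lebesgue measurable $\psi\ge0$, we have $\int\psi\,|\det Df|=\int\sum_{z\in f^{-1}(x)}\psi(z)\,dx$ (Federer, 1969, 3.2.5). Hence, if $|\det Df|\le\Lambda$ almost everywhere, then for every Borel set $B$,

$$\int_{f^{-1}(B)}\psi\ \ge\ \frac1\Lambda\int_B\ \sum_{z\in f^{-1}(x)}\psi(z)\,dx.\tag{7}$$

**Low-rank perturbations.** Let $A_1,A_2$ be $K\times K$ matrices with $\|A_1\|\le t_1$, $t_1>0$, $\|A_2\|\le t_2$ and $\operatorname{rank}A_2\le w$. The singular values satisfy $\sigma_j(A_1+A_2)\le t_1+\sigma_j(A_2)$, so

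$$|\det(A_1+A_2)|\le t_1^K(1+t_2/t_1)^{K\wedge w}.\tag{8}$$

If $N=\Psi\circ H$ has bottleneck $w$, then $\ker DH\subseteq\ker DN$ wherever both derivatives exist, because $\Psi$ is locally Lipschitz. By Rademacher's theorem, $\operatorname{rank}DN\le w$ almost everywhere. Composing $N$ with affine maps preserves the bottleneck, so the same holds on every affine slice.

## Appendix B. Proofs

### B.1 Proofs of Theorem 1 and Corollary 2

Fix $x$. By (5),
$$\langle F(z)-x,z\rangle\ge|z|\big((\lambda-\alpha)|z|-\beta-|x|\big),$$
which is positive when $|z|>(|x|+\beta)/(\lambda-\alpha)$. Hence $F(z)=x$ has a solution, and every solution has $|z|\le(|x|+\beta)/(\lambda-\alpha)$.

By (8), $|\det DF|\le\Lambda$ almost everywhere. Now (7) with $\psi=\varphi_d$ gives the bound for $F$. For $B\subseteq\mathbb R^d_{\ge0}$ we have $G^{-1}(B)\supseteq F^{-1}(B)$, which gives the bound for $G$.

By (7), if a law has density at least $\psi$, its image under $F_t$ has density at least $\Lambda_t^{-1}\sum_{z\in F_t^{-1}(x)}\psi(z)$. Corollary 2 follows by induction. The final sum is nonempty because each $F_t$ is surjective. ∎

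### B.2 Proof of Theorem 3

Fix $J$, and fix coordinates $z_i\le-1/\lambda$ for $i\notin J$. Since $N_i\le1$, we have $G_i(z)=0$ for $i\notin J$, whatever the value of $z_J$.

The map $z_J\mapsto F_J(z)$ satisfies the hypotheses of Theorem 1 in dimension $|J|$. A preimage of $x\in(0,\infty)^J$ satisfies
$$\lambda|z_i|=|x_i-N_i(z)|\le\max(x_i,1-x_i),\qquad i\in J.$$
The conditional law of $G(z)$ therefore has density at least $q_J/\Phi(-1/\lambda)^{d-|J|}$ on $\Omega_J$. (For $J=\emptyset$ this is immediate.) Integrating over the fixed coordinates proves the lower bound.

For optimality, fix $x\in\Omega_J$, $t\in(0,1)^J$ and $J'\subseteq J$ with $|J'|=|J|\wedge w$. Put $z_i^0=(x_i-t_i)/\lambda$ and define

$$N_i(z)=\begin{cases}1,&i\notin J,\\ t_i,&i\in J\setminus J',\\ 1\wedge\big(t_i+L(z_i-z_i^0)\big)_+,&i\in J'.\end{cases}$$

This branch is $L$-Lipschitz and has bottleneck $w$. Each $F_i$ is a strictly increasing function of $z_i$ alone. Near $x$, the law of $G(z)$ on $\Omega_J$ thus has a continuous density, whose value at $x$ is
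$$(1+L/\lambda)^{-|J'|}\,\Phi(-1/\lambda)^{d-|J|}\prod_{i\in J}\lambda^{-1}\varphi(z_i^0).$$

The infimum of this value over $t$ is $q_J(x)$, and $q_J$ is continuous and positive. So for each $\varepsilon>0$, a measure below all the laws is at most $(1+\varepsilon)\mathfrak m$ on a neighbourhood of $x$ in $\Omega_J$. Countably many such neighbourhoods cover $\Omega_J$. Let $\varepsilon\to0$. ∎

### B.3 Proof of Theorem 4: Coverage

In this subsection and the next, the latent variable is $v=\lambda z$. As a function of $v$, the branch is $L'\sqrt{m/n}$-Lipschitz, where $L'=L/\lambda$ and $\log(1+L')\asymp\ell$. We take $C_0$ large and $c_0$ small, so that $n\ge k$ and $k$ is large.

It suffices to prove the lower bounds for a hit at radius $Cr$, because dividing $r$ by a constant changes the exponents by at most a constant factor. Fix a generator, two targets, and a height $h\in[1/k,r^{-p}]$. Put $M=hk\ge1$. Steps 1–3 are carried out in each half separately, and we describe them for the target $\mu$.

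**Step 1: Active nodes.** Partition $\mathcal X$ into equal dyadic cubes with side in $(r/2,r]$, called *blocks*. Let $V_i=\{j:\mathrm I_{ji}>0\}$. Call a node a *site* if all its integer grid coordinates are divisible by $\lfloor2\kappa\rfloor+1$. By (3), distinct sites have disjoint sets $V_i$. Also,

$$|V_i|=\sum_{j\in V_i}\sum_{i'}\mathrm I_{ji'}\le\sum_{i':\,|x_{i'}-x_i|_\infty\le2\kappa/n_0}\frac mn\,b_{i'}\le C\,\frac mn.\tag{9}$$

For large $C_0$, there is an integer $q\ge\max(1,cn/k)$ such that every block contains at least $q$ sites. In block $B$, choose
$$n_B=\min\{q,\ 1+\lfloor k\mu(B)\rfloor\}$$
sites, call them *active*, and give each the weight $\omega_i=\mu(B)/n_B$. There are at most $Ck$ active nodes. The measure $\omega=\sum_i\omega_i\delta_{x_i}$ has the same block masses as $\mu$, so $W_p(\omega,\mu)\le\sqrt s\,r$.

Put $t_i=M\omega_i$. Then

$$\sum_it_i^2=M^2\sum_B\frac{\mu(B)^2}{n_B}\le M^2\Big(\frac1q+\frac1k\Big)\le Cakh^2.\tag{10}$$

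**Step 2: Masses of the active nodes.** Restrict all inactive coordinates of $v$ to $[-2,-1]$. If $j$ belongs to no $V_i$ with $i$ active, then $(\mathrm Iv)_j\le-1$ and $y_j=0$. If $j\in V_i$ with $i$ active, all other nodes contributing to $j$ are inactive, so
$$\mathrm I_{ji}v_i-2\le(\mathrm Iv)_j+N_j(v)\le\mathrm I_{ji}(v_i+1).$$

By (9), the rescaled mass $Y_i=\frac nm\sum_{j\in V_i}y_j$ satisfies
$$b_iv_i-C_1\le Y_i\le b_i(v_i+1)_+$$
for a constant $C_1$. Write $v_i=t_i/b_i+\theta_i$ and put $\Theta=\kappa(C_1+1)$. Whatever the other active coordinates are,

$$\begin{aligned}\theta_i\le-1&\ \Longrightarrow\ Y_i\le t_i,\\ \theta_i\ge\Theta&\ \Longrightarrow\ Y_i\ge t_i+1,\\ \theta_i\in[-2,\Theta+1]&\ \Longrightarrow\ |Y_i-t_i|\le C.\end{aligned}\tag{11}$$

Let $\mathcal R\subset\mathbb R^{2n}$ be the box in which, for both halves, the inactive coordinates lie in $[-2,-1]$ and all $\theta_i$ lie in $[-2,\Theta+1]$. By (10), the density of $v$ on $\mathcal R$ is at least

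$$\exp\big(-C(n+akh^2)\big).\tag{12}$$

**Step 3: Coarse masses suffice.** Let $u$ be the largest integer power of $2$ with $u\le r\max(1,h^{1/p})$, and note that $u\le1$. Partition $\mathcal X$ into dyadic cubes of side $u$, called *cells*. Each cell $S$ is a union of blocks, so it contains $n_S\ge1$ active nodes. Define
$$f_S=\frac1{n_S}\sum_{i\in S\text{ active}}(Y_i-t_i).$$

We claim that $W_p(\hat\mu,\mu)\le Cr$ whenever $v\in\mathcal R$ and

$$f_S\ge0\ \text{ for all }S,\qquad\sum_Sn_Sf_S\le Cr^pM.\tag{13}$$

Indeed, (13) gives $M\le\sum_iY_i\le(1+Cr^p)M$. Let $\hat\omega$ be the probability measure on the active nodes with weights proportional to $Y_i$. By (3), $W_p(\hat\mu,\hat\omega)\le\sqrt s\,\kappa/n_0\le Cr$. Moreover, $\sum_i|\hat\omega_i-Y_i/M|\le Cr^p$. Using (11), (13) and $r^p\le1/h$, we obtain
$$\sum_i|\hat\omega_i-\omega_i|\le C\min(1,1/h),\qquad\sum_S|\hat\omega(S)-\omega(S)|\le Cr^p.$$

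Couple $\hat\omega$ and $\omega$ by leaving their common mass in place, matching as much of the remainder as possible within cells, and matching the rest arbitrarily. This gives
$$W_p^p(\hat\omega,\omega)\le Cu^p\min(1,1/h)+Cr^p\le Cr^p,$$
and the claim follows from the triangle inequality.

**Step 4: Measurable branches.** Take $h=r^{-p}$ and restrict all $\theta_i$ to $[\Theta,\Theta+1]$. By (11), $1\le Y_i-t_i\le C$. Since $r^pM=k$, condition (13) holds in both halves. This part of $\mathcal R$ has volume one. By (12), a hit at radius $Cr$ has probability at least
$$\exp\big(-C(n+akr^{-2p})\big).$$
No regularity of $N$ has been used so far. This proves the last assertion of the theorem, and the bound with the third term of the minimum in (6).

**Step 5: Correcting the coarse masses.** Now treat both halves together. The total number of cells is
$$K=2u^{-s}\le Ck\min(1,h^{-s/p}).$$

In each cell choose an active node $i_S$. Put $\tau_S=\theta_{i_S}$, and put $\zeta_i=\theta_i-\tau_S$ for the other active nodes of $S$. This change of variables preserves volume. Fix all $\zeta_i\in[0,1]$ and all inactive coordinates in $[-2,-1]$, and regard $f=(f_S)_S$ as a function of $\tau\in\mathbb R^K$.

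For $\tau\in Q:=[-2,\Theta]^K$ we have $v\in\mathcal R$. By (11), $f_S\le0$ when $\tau_S=-2$, and $f_S\ge1$ when $\tau_S=\Theta$. The Poincaré–Miranda theorem gives

$$f(Q)\supseteq[0,1]^K.\tag{14}$$

To bound the Jacobian, let $\Sigma=\operatorname{diag}(\sqrt{n_S})$ and $\tilde f(\sigma)=\Sigma f(\Sigma^{-1}\sigma)$. The maps $f$ and $\tilde f$ have equal Jacobian determinants at corresponding points. We can write
$$\tilde f(\sigma)=\Gamma\,y(v^0+U\sigma)+\text{const}.$$
Here $U$ has orthonormal columns, and row $S$ of $\Gamma$ is $n_S^{-1/2}\frac nm$ times the indicator of $\bigcup_{i\in S\text{ active}}V_i$. These rows have disjoint supports, so (9) gives $\|\Gamma\|\le C\sqrt{n/m}$. The row and column sums in (3) give $\|\mathrm I\|\le\sqrt{\kappa m/n}$.

For almost every $\sigma$, both $y$ and $N$ are differentiable as functions of $\sigma$. At such a point, a coordinate with $y_j=0$ is at a minimum and has derivative zero. Hence
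$$D\tilde f=\Gamma\Delta(\mathrm I\oplus\mathrm I)U+\Gamma\Delta\,D_\sigma N,\qquad\Delta=\operatorname{diag}(\mathbf 1_{y_j>0}).$$
The first term has norm at most $C$. The second has norm at most $CL'$ and rank at most $w$. By (8),
$$|\det Df|\le C^K(1+L')^{K\wedge w}\quad\text{almost everywhere}.$$

Let $\eta=r^p/k$. By (14) and (7) with $\psi=\mathbf 1_Q$, the set of $\tau\in Q$ with $f(\tau)\in[0,\eta]^K$ has volume at least $(\eta/C)^K(1+L')^{-(K\wedge w)}$. On this set, $\sum_Sn_Sf_S\le Ck\eta\le Cr^pM$, so (13) holds in both halves.

The fixed coordinates range over a set of volume one. Integrating over them, and using (12) and $K\log(C/\eta)\le Ck\log k$, we get

$$-\log\mathbb P(\text{hit at radius }Cr)\le C\big(n+k\log k+akh^2+(K\wedge w)\ell\big).\tag{15}$$

**Step 6: Choice of the height.** For $h=1/k$ we have $akh^2=1/k+k/n\le2$, so (15) gives the bound with the first term of the minimum in (6).

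If $a\le\ell\le ar^{-(s+2p)}$, take $h=(\ell/a)^{p/(s+2p)}\in[1,r^{-p}]$. Then $akh^2$ and $k\ell h^{-s/p}$ both equal the second term, so (15) gives the bound with that term.

If $\ell<a$, the second term is at least the first. If $\ell>ar^{-(s+2p)}$, it is at least the third. Together with Step 4, this proves $P\ge e^{-C\mathcal E}$. ∎

### B.4 Proof of Theorem 4: Sharpness

Put $E=-\log P(n,w,L,r)\ge0$. We use $m=n$, $\xi_i=x_i$ and identity interpolation. Our branches depend only on the first half of $v$ and vanish on the second half of the output. We drop the condition on $\hat\nu$, which can only increase the probability of a hit.

Thus $v\sim\mathcal N(0,\lambda^2I_n)$ and $y=(v+N(v))_+$. We write $y(B)=\sum_{x_i\in B}y_i$, and now $M=y(\mathcal X)$, so that $\hat\mu=y/M$. Since $|y|^2\le2|v|^2+2n$ and $\mathbb E\,e^{|v|^2/(4\lambda^2)}=2^{n/2}$,

$$\mathbb P(|y|^2\ge t)\le e^{Cn-ct}.\tag{16}$$

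**The targets.** For an integer $g\ge1$, put $K=g^s$ and $u=1/(8g)$. Partition $[1/2,1]^s$ into $K$ cubes $S$ of side $4u$. Bisect each along the first coordinate into two *parts* $S^+$ and $S^-$. At the centre of each part place a cube of side $u$, its *core*. A core has distance at least $u/2$ from the complement of its part. Let
$$\mu_g=\tfrac12\delta_0+\tfrac12\,\mathrm{Unif}(\text{union of the cores}).$$
Each core has mass $1/(4K)$. The density on the cores is $8^s/4$, independently of $g$.

**Lemma B.1.** *There is a constant $A$ with the following property. Suppose that $u>128r$ and $W_p(\hat\mu,\mu_g)\le r$. Put $h=(u/r)^p$, and call a node light if $y_i\le AM/k$. Then:*

- *(a) $|y|^2\ge cM^2k/n$.*
- *(b) The light nodes in any family of at least $K/2$ parts have total $y$-mass at least $M/16$.*
- *(c) At most $K/32$ cubes $S$ have $y(S)=0$.*
- *(d) $\sum_S|y(S^+)-y(S^-)|\le2^{p+1}M/h$.*

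*Proof.* Take an optimal coupling. By Markov's inequality, it moves mass at most $1/64$ farther than $64r$.

(a) The ball of radius $64r$ about the origin has $y$-mass at least $M/4$ and contains at most $Cn/k$ nodes. Apply the Cauchy–Schwarz inequality.

(b) At most $k/A$ nodes are not light. The mass of the cores within distance $64r$ of these nodes is at most $C(k/A)r^s=C/A$. Choose $A$ so that this is at most $1/64$. The cores of the given parts have mass at least $1/8$. Of this mass, at least $1/8-2/64\ge1/16$ moves at most $64r<u/2$ and goes to light nodes. These nodes lie in the given parts.

(c) If $y(S)=0$, the mass $1/(2K)$ of the two cores of $S$ moves farther than $64r$.

(d) Consider the partition of $\mathcal X$ into the $2K$ parts and the remainder. Mass of $\mu_g$ that leaves its piece travels at least $u/2$, so it amounts to at most $(2r/u)^p=2^p/h$. The masses that $\hat\mu$ and $\mu_g$ give to the pieces therefore differ by at most $2^{p+1}/h$ in total. Now use $\mu_g(S^+)=\mu_g(S^-)$. ∎

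**Step 1: The term $n$.** Take $N=0$ and the target $\delta_0$. The set $B$ of points with first coordinate at least $1/2$ contains at least $n/2$ nodes, and a hit implies $y(B)\le2rM$. For small $c_0$,
$$\mathbb P(\text{hit})\le\mathbb E\,e^{2rM-y(B)}\le\big(\mathbb E\,e^{2r(v_1)_+}\big)^n\big(\mathbb E\,e^{-(v_1)_+/2}\big)^{n/2}\le e^{-cn}.$$
Hence

$$E\ge cn.\tag{17}$$

**Step 2: The term $k\log k$.** We show that

$$E\ge ck\log k-Cn.\tag{18}$$

We may assume $n\le k\log k$, since otherwise (18) follows from $E\ge0$. Take $N=0$ and the target $\mu_1$.

A hit with $M\ge k^{3/4}$ implies, by Lemma B.1(a), that $|y|^2\ge ck^{3/2}/\log k\ge ck\log k$. By (16), this has probability at most $e^{Cn-ck\log k}$.

A hit with $M<k^{3/4}$ implies, by Lemma B.1(b), that some $j=\lceil k/(16A)\rceil$ coordinates of $v$ are positive and have sum below $k^{3/4}$. By a union bound and the volume formula for a simplex, this has probability at most
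$$2^n\,\frac{(Ck^{3/4})^j}{j!}\le2^n(Ck^{-1/4})^j\le e^{Cn-ck\log k}.$$
This proves (18).

**Step 3: A branch that amplifies imbalances.** If $L=0$, then (17) and (18) already give the result, so assume $L>0$. Take $g$ with
$$K=g^s\le\min(w,c_1k),$$
where $c_1\le1$ is a small constant. Then $h=(u/r)^p=8^{-p}(k/K)^{p/s}$ exceeds any prescribed constant, and in particular $u>128r$.

Use the target $\mu_g$, and define
$$T_S(v)=\sum_{x_i\in S^+}(v_i)_+-\sum_{x_i\in S^-}(v_i)_+,\qquad N_i(v)=1\wedge\Big(\pm\frac{L'}nT_S(v)\Big)_+\quad\text{for }x_i\in S^\pm.$$
Put $N_i=0$ at all other nodes. Each $T_S$ is $\sqrt n$-Lipschitz, so each $N_i$ is $L'/\sqrt n$-Lipschitz and $N$ is $L'$-Lipschitz. It factors through the $K\le w$ numbers $T_S$. The generator therefore belongs to $\mathcal G(n,w,L)$.

Call a cube $S$

- *empty* if $v_i\le0$ at all its nodes, in which case $T_S=0$ and $y(S)=0$;
- *tied* if it is not empty and $|T_S|<n/L'$;
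- *decided* otherwise.

*Many ties are unlikely.* Condition on all coordinates except $v_i$, where $x_i\in S$. The conditions $v_i>0$ and $|T_S|<n/L'$ confine $v_i$ to an interval of length at most $2n/L'$. A union bound over $i$ shows that $S$ is tied with probability at most
$$\min(1,Cn^2/L')\le Cn^2/(1+L').$$
These events are independent for different cubes. Since $K\log n\le k\log k+k\log(n/k)\le k\log k+n$, a union bound over sets of cubes gives

$$\mathbb P(\text{at least }K/4\text{ cubes are tied})\le e^{C(n+k\log k)-cK\ell}.\tag{19}$$

*A hit with few ties requires a large vector.* Suppose that a hit occurs with fewer than $K/4$ tied cubes. By Lemma B.1(c), at least $K/2$ cubes are decided.

In a decided cube, $N=1$ on the part with the larger sum of the $(v_i)_+$, which we call *favoured*, and $N=0$ on the other part. On the favoured part,
$$y_i=(v_i+1)_+=(v_i)_++(y_i\wedge1).$$
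Hence $|y(S^+)-y(S^-)|$ equals $|T_S|$ plus the sum of $y_i\wedge1$ over the favoured part. Let $\mathcal U$ be the set of nodes in favoured parts. Lemma B.1(d) and (b) give

$$\sum_{i\in\mathcal U}(y_i\wedge1)\le\frac{2^{p+1}M}h,\qquad\sum_{i\in\mathcal U\text{ light}}y_i\ge\frac M{16}.\tag{20}$$

At a light node, $y_i\wedge1\ge y_i\min\{1,k/(AM)\}$. So (20) implies $\min\{1,k/(AM)\}\le2^{p+5}/h$. We choose $c_1$ so that $h\ge2^{p+6}$, and conclude that
$$M\ge ckh.$$
By Lemma B.1(a), this gives $|y|^2\ge ck^3h^2/n$.

Next, for $t\ge1$ we have $y_i\le t(y_i\wedge1)+y_i^2/t$. Sum this over $\mathcal U$ with $t=h/2^{p+6}$. By (20),
$$\frac M{16}\le\frac M{32}+\frac{|y|^2}t,$$
so $|y|^2\ge chM\ge ckh^2$.

Together, the two bounds give $|y|^2\ge cakh^2$. Combining this with (16) and (19), we obtain

$$E\ge c\min\big\{K\ell,\ ak(k/K)^{2p/s}\big\}-C(n+k\log k).\tag{21}$$

**Step 4: Choice of the scale.** The two terms in the minimum of (21) are equal at
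$$K_*=k(a/\ell)^{s/(s+2p)},$$
and $K_*\ell$ is the second term of the minimum in (6). Choose $c_0$ so that $c_1k\ge1$.

If $K_*\ge1$, put $K_1=\min(w,c_1k,K_*)\ge1$ and $g=\lfloor K_1^{1/s}\rfloor$. Then $2^{-s}K_1\le K\le K_1$, and the minimum in (21) equals
$$K\ell\ge c\min\{(k\wedge w)\ell,\ K_*\ell\}.$$

If $K_*<1$, take $g=1$. The minimum in (21) then equals $ak\cdot k^{2p/s}=akr^{-2p}$.

In both cases, the minimum in (6) is at most $C(E+n+k\log k)$. By (17) and (18), $n+k\log k\le CE$. Hence $\mathcal E\le CE$. ∎

### B.5 Proofs of Corollaries 5 and 6

*Proof of Corollary 5.* Under the assumptions of part 1, $n\asymp k$ and the minimum in (6) is at most $k\ell\le Ck\log k$. So $\mathcal E\asymp k\log k$.

For an arbitrary random measure, use the cubes of Appendix B.4 with $g=\lfloor1/(40r)\rfloor$, so that $u\ge5r$ and $K\asymp k$. For $\sigma\in\{+,-\}^K$, let $\mu_\sigma$ be uniform on the centres of the parts $S^{\sigma_S}$. If $\sigma$ and $\sigma'$ differ in at least $K/4$ places, then
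$$W_p(\mu_\sigma,\mu_{\sigma'})\ge2u\cdot4^{-1/p}>2r.$$
By Hoeffding's inequality, a Hamming ball of radius $K/4$ contains at most a fraction $e^{-K/8}$ of all sign vectors. A greedy choice therefore gives at least $e^{K/8}$ disjoint Wasserstein balls of radius $r$. One of them has probability at most $e^{-K/8}$.

For part 2, note that $k\log k\le Ckr^{-2p}$, so
$$\sup_L\mathcal E\asymp n+kr^{-2p}+k^3r^{-2p}/n.$$
Up to a constant factor, this is minimized at $n\asymp k^{3/2}r^{-p}$, which is allowed for small $r$. The resulting value is of order $kr^{-2p}+k^{3/2}r^{-p}$. ∎

*Proof of Corollary 6.* On a hit of $(\mu,\nu)$ we have $\mathrm{err}(\hat\mu,\hat\nu)\ge\mathrm{err}(\mu,\nu)-Dr$. By Theorem 4,
$$\mathbb E\,\mathrm{err}(\hat\mu,\hat\nu)^2\ge e^{-C\mathcal E}\big(\mathrm{err}(\mu,\nu)-Dr\big)_+^2,$$
which gives the first claim.

For the converse, Theorem 4 provides a generator and a pair $(\mu,\nu)$ that it hits at radius $2r$ with probability at most $e^{-c\mathcal E}$. Take $\mathrm{err}=\big(2r-\operatorname{dist}(\cdot,(\mu,\nu))\big)_+$. ∎
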